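# Linear Minimax Regret Estimation Without Common Eigenvectors: The Nominal Wiener Filter Has the Best Polynomial-Time Guarantee Unless NP = RP

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study linear estimation of a random vector observed through a known matrix, when the eigenvalues of the signal and noise covariances are only known to lie in intervals. The linear estimator with the smallest worst case difference regret has a closed form if the covariance eigenvectors are singular vectors of the model matrix. We determine how well it can be approximated when this assumption is dropped. First, for every centrally symmetric uncertainty set, the Wiener filter matched to the center is within a factor $\kappa=(3+2\sqrt2)/4\approx1.457$ of the linear minimax regret, and this factor is attained. Second, unless NP = RP, no polynomial-time algorithm can guarantee any smaller constant under interval uncertainty. The hardness persists when only the noise eigenvalues are uncertain, and also when the noise is white and known and only the signal eigenvalues are uncertain.**

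***Index Terms*—Covariance uncertainty, hardness of approximation, linear estimation, minimax regret, Wiener filter.**

## I. INTRODUCTION

A Wiener filter requires the covariances of the signal and the noise, and these are seldom known exactly. The classical remedy is to minimize the largest mean-squared error (MSE) over a set of plausible covariances [2]. Eldar and Merhav [3], [4] proposed a less pessimistic design, which compares the estimator with the filter that knows the true statistics. The excess MSE in this comparison is called the *difference regret*.

Eldar [1] found the linear minimax difference regret estimator in closed form when both the signal and the noise eigenvalues lie in given intervals. The derivation requires the covariance eigenvectors to be singular vectors of the model matrix, so that the problem splits into scalar problems. For other model matrices, [1] suggests reusing the least favorable eigenvalues in a Wiener filter, without a performance guarantee. Later work changed either the criterion [5] or the uncertainty set. For Wasserstein balls, the least-squares regret problem has a convex reformulation [6], while evaluating the regret of piecewise linear losses is NP-hard [7].

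A general approximation result is available from robust optimization. When the cost is linear in the uncertain data, the solution for the center of a symmetric set is within a factor $2$ of the minimax regret [8], [9]. This applies here, because the MSE is linear in the covariances. The published lower bounds for interval problems are considerably smaller. Under the Unique Games Conjecture, a recent paper [10] obtains about $1.029$ for linear programming and $4/3$ for assignment. We know of no published lower bound for the estimation problem of [1].

In this paper we find the exact approximation threshold of that problem, for a known but arbitrary model matrix. It equals
$$\kappa=\frac{3+2\sqrt2}{4}.$$
In Section III we improve the factor $2$ to $\kappa$ for the Wiener filter matched to the center of any symmetric set. In Section IV, which contains the main result, we show that a polynomial-time guarantee of $\kappa-\epsilon$ under interval uncertainty would imply NP = RP. Thus the closed form of [1] has no efficient extension to general model matrices whose guarantee beats that of the nominal filter, unless NP = RP.

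The lower bound concerns *finding* a good estimator, which is not the same as evaluating its regret. We construct instances in which every estimator that beats the factor $\kappa$ is correlated with the unique solution of a Boolean formula. The construction rests on Paradise's strong probabilistically checkable proofs [11] and on the parallel repetition theorem [14], [15]. It also borrows layered clause–variable games from [16], long-code tables from [17], the use of only their degree-one coefficients from work such as [18], and averaging over a random dyadic scale from [19].

We begin in Section II with the definitions.

## II. PROBLEM FORMULATION AND UNCERTAINTY MODELS

Vectors and matrices are written in bold face, $(\cdot)^*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The constants implied by $O(\cdot)$ are absolute. We use
$$\rho=\frac1{\sqrt2},\qquad \gamma=\frac1{1+\rho}=2-\sqrt2,\qquad\text{so that}\qquad 4\gamma\kappa=\frac1{1-\rho}. \tag{1}$$

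The observations are
$$\mathbf y=\mathbf H\mathbf x+\mathbf w,$$
where $\mathbf H$ is a known $n\times m$ matrix of rank $m$. The vectors $\mathbf x$ and $\mathbf w$ have zero mean and are uncorrelated, with covariances $\mathbf C_x\ge0$ and $\mathbf C_w>0$. For the pair $\mathbf C=(\mathbf C_x,\mathbf C_w)$, let $\mathbf C_y=\mathbf H\mathbf C_x\mathbf H^*+\mathbf C_w$, and let $\mathbf G_C=\mathbf C_x\mathbf H^*\mathbf C_y^{-1}$ be the Wiener filter. The difference regret of $\hat{\mathbf x}=\mathbf G\mathbf y$ is
$$\mathcal D(\mathbf C,\mathbf G)=E\|\mathbf G\mathbf y-\mathbf x\|^2-E\|\mathbf G_C\mathbf y-\mathbf x\|^2=\|(\mathbf G-\mathbf G_C)\mathbf C_y^{1/2}\|^2. \tag{2}$$
Given a compact set $\mathcal S$ of such pairs, we write
$$\mathcal D(\mathbf G)=\max_{\mathbf C\in\mathcal S}\mathcal D(\mathbf C,\mathbf G),\qquad \mathcal D_{\rm opt}=\inf_{\mathbf G}\mathcal D(\mathbf G).$$

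*Symmetric Uncertainty:* There is a center $\tilde{\mathbf C}$ such that $2\tilde{\mathbf C}-\mathbf C\in\mathcal S$ whenever $\mathbf C\in\mathcal S$. Spectral-norm balls of covariances are an example. We call $\tilde{\mathbf G}=\mathbf G_{\tilde C}$ the *nominal filter*.

*Interval Uncertainty:* The covariances are $\mathbf C_x=\mathbf V\,\mathrm{diag}(\delta_i)\mathbf V^*$ and $\mathbf C_w=\mathbf U\,\mathrm{diag}(\theta_i)\mathbf U^*$, with known unitary $\mathbf U,\mathbf V$ and
$$0\le l_i\le\delta_i\le u_i,\qquad 0<L_i\le\theta_i\le U_i .$$
This set is symmetric. The structured model of [1] has the additional requirement that $\mathbf U^*\mathbf H\mathbf V$ be diagonal, which we do not impose.

## III. THE NOMINAL FILTER

**Theorem 1:** For every known $\mathbf H$ and every symmetric uncertainty set,
$$\mathcal D(\tilde{\mathbf G})\le\kappa\,\mathcal D_{\rm opt}.$$
Equality holds for a scalar problem with interval uncertainty.

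*Proof:* Fix $\mathbf C\in\mathcal S$ and let $\mathbf C'=2\tilde{\mathbf C}-\mathbf C$. Since $\mathbf C_y+\mathbf C_y'=2\tilde{\mathbf C}_y$ and all three matrices are positive definite, there is an invertible $\mathbf S$ with
$$\mathbf C_y=\mathbf S\,\mathrm{diag}(1-t_k)\mathbf S^*,\qquad \mathbf C_y'=\mathbf S\,\mathrm{diag}(1+t_k)\mathbf S^*,\qquad |t_k|<1 .$$
Let $\mathbf z_k$ be the columns of $(\mathbf C_x\mathbf H^*-\tilde{\mathbf G}\mathbf C_y)(\mathbf S^*)^{-1}$. This expression is linear in $\mathbf C$ and vanishes at $\tilde{\mathbf C}$, so its columns at $\mathbf C'$ are $-\mathbf z_k$.

For any $\mathbf G$, let $\mathbf b_k$ be the columns of $(\mathbf G-\tilde{\mathbf G})\mathbf S$, and put
$$\mathbf p_k=(1-t_k)\mathbf b_k-\mathbf z_k,\qquad \mathbf p_k'=(1+t_k)\mathbf b_k+\mathbf z_k .$$
Then (2) gives
$$\mathcal D(\mathbf C,\mathbf G)=\sum_k\frac{\|\mathbf p_k\|^2}{1-t_k},\quad \mathcal D(\mathbf C',\mathbf G)=\sum_k\frac{\|\mathbf p_k'\|^2}{1+t_k},\quad \mathcal D(\mathbf C,\tilde{\mathbf G})=\sum_k\frac{\|\mathbf z_k\|^2}{1-t_k}.$$
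We drop the index $k$. Since $2\mathbf z=(1-t)\mathbf p'-(1+t)\mathbf p$, the Cauchy–Schwarz inequality yields
$$\frac{\|\mathbf z\|^2}{1-t}\le\frac{1+t}4\left(\frac{1+t}\rho+\frac{1-t}{1-\rho}\right)\left(\frac{\rho\|\mathbf p\|^2}{1-t}+\frac{(1-\rho)\|\mathbf p'\|^2}{1+t}\right).$$
The coefficient in front of the last bracket is $(1+t)(1+\sqrt2-t)/2\le\kappa$. Summing over $k$,
$$\mathcal D(\mathbf C,\tilde{\mathbf G})\le\kappa\big(\rho\,\mathcal D(\mathbf C,\mathbf G)+(1-\rho)\mathcal D(\mathbf C',\mathbf G)\big)\le\kappa\,\mathcal D(\mathbf G).$$

For equality, take $H=1$, $C_w=1$ and $C_x\in[0,2+2\sqrt2]$. The nominal gain is $\rho$, and its regret at $C_x=0$ is $1/2$. The regret is convex in $C_x$, and the gain $\gamma$ has regret $\gamma^2$ at both endpoints. Finally, $1/(2\gamma^2)=\kappa$. $\square$

### A. Interpretation of the Extremal Example

The gain $\gamma$ in this example is the estimator of [1, Theorem 2]. That estimator can therefore reduce the worst case regret of the nominal filter by $1-1/\kappa\approx31\%$, and never by more.

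A centered version of the example will guide the next section. Suppose that an observation has variance $Y=1-\rho t$ and covariance $f=t$ with the target, where $|t|\le1$. The regret of a gain $g$ is $(gY-f)^2/Y$. The nominal gain $0$ has worst case regret $1/(1-\rho)$, whereas the gain $\gamma$ has worst case regret $4\gamma$.

Here it is obvious which gain should be moved away from zero. We will place this channel among many others, so that locating it requires solving a hard problem.

## IV. THE APPROXIMATION THRESHOLD

**Theorem 2:** Fix $\epsilon>0$. Consider interval uncertainty with $\mathbf U=\mathbf I$, $\mathbf V=\mathbf I$, a real rational $\mathbf H$ of full column rank, and positive rational endpoints. Restrict the instances to either one of the following classes:

1. $\mathbf C_x$ is known, and only the noise eigenvalues are uncertain;
2. $\mathbf C_w=\sigma^2\mathbf I$ is known, and only the signal eigenvalues are uncertain.

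If a polynomial-time algorithm returns, on every instance of the class and with probability at least $2/3$, a matrix $\mathbf G$ satisfying
$$\mathcal D(\mathbf G)\le(\kappa-\epsilon)\,\mathcal D_{\rm opt},$$
then NP = RP.

*Proof:* The argument has three stages. We first turn a Boolean formula into a labeling problem with many layers. We then build scalar channels whose statistics depend on shared uncertain parameters. Finally, we replace the shared parameters by independent eigenvalues.

### A. A Layered Labeling Problem

Our starting point is the following statement. It was formulated in [12, Hypothesis 1] and proved by Paradise [11]; the randomization comes from [13].

**Fact 1:** There are constants $q,q',c>0$ and a randomized polynomial-time map from SAT instances to CNF formulas $\varphi$, with at most $q$ variables per clause and $q'$ occurrences per variable, having two properties.

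1. If the instance is unsatisfiable, then every assignment violates at least a fraction $c$ of the clauses of $\varphi$.
2. If it is satisfiable, then with at least inverse polynomial probability $\varphi$ has a unique satisfying assignment $X^0$, and every assignment violates a fraction of the clauses that is at least $c$ times its relative Hamming distance from $X^0$.

We call $\varphi$ *unsatisfiable* or *planted* when it has the respective property. An assignment to the variables of one clause is *wrong* if it differs from $X^0$. For unsatisfiable $\varphi$, every such assignment is called wrong. With $K=qq'/c$, in both cases every assignment $X$ satisfies
$$\Pr(X\text{ is wrong on a random clause})\le K\Pr(X\text{ violates a random clause}). \tag{3}$$
By repeating variables, we let every clause list exactly $q$ of them.

Fix $N=2^d$ and integers $r_0=1,r_1,\dots,r_N$. A *chain* $\omega$ consists of the following independent uniform choices:

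- groups $0,\dots,N$ of clauses, with $r_i$ clauses in group $i$;
- one marked variable in each of these clauses;
- for each layer $j=1,\dots,N$, an ordering of all the clauses in groups $0,\dots,j-1$.

The *view* $v_j=v_j(\omega)$ records $j$, the clauses of groups $0,\dots,j-1$ in the $j$th ordering, and the marked variables of group $j$. It does not reveal the group of any listed clause.

A *label* of a view gives a satisfying assignment for each listed clause and a bit for each listed variable. No consistency among these entries is required. The set of labels of $v$ is denoted by $\Lambda_v$.

Given $\omega$ and $i<j$, a label $a$ of $v_j$ determines a label $a|_i$ of $v_i$: we copy the assignments of groups $0,\dots,i-1$, and read the marked variables of group $i$ from the assignments of their clauses. We set $a|_j=a$. Restriction is transitive. For planted $\varphi$, the assignment $X^0$ induces labels $a_v^0$ that restrict to one another.

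The next lemma says that agreement with one layer forces correctness on all earlier groups.

**Lemma 1:** For all $N$, $M$ and $\eta>0$ there are $r_1,\dots,r_N$, independent of $\varphi$, with the following property. Let $\varphi$ be planted or unsatisfiable. Give each view $v$ a list $\mathcal L_v$ of at most $M$ labels, and weights $p_v(a)\ge0$ with $\sum_ap_v(a)\le1$. Then for all $i<j$,
$$E_\omega\sum_{a}p_{v_j}(a)\,\mathbb 1\big[a|_i\in\mathcal L_{v_i},\ a\text{ is wrong on a clause of groups }0,\dots,i-1\big]\le\eta .$$

*Proof:* See Appendix A. $\square$

We fix
$$\zeta=\epsilon/2,\qquad N\ge8/\zeta,\qquad M\ge\max(d,2/\zeta),\qquad \eta=\min\Big(\frac1{Nd},\frac{\zeta}{16N^2M}\Big), \tag{4}$$
where we may assume $\epsilon<\kappa-1$. The constant $d$ is chosen at the end. There are polynomially many chains, and the label sets have bounded size.

### B. Scalar Channels With Shared Parameters

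For every view $v$ and every $\xi\in\{\pm1\}^{\Lambda_v}$, introduce an uncertain parameter $s_v(\xi)\in[-1,1]$. With $\xi$ uniform, define
$$c_v(a)=E_\xi[\xi_as_v(\xi)],\qquad \mu_v=E_\xi[s_v(\xi)].$$
The odd and even parts of $s_v$ satisfy $|s_v^{\rm odd}|+|s_v^{\rm even}|\le1$, so $E|s_v^{\rm odd}|\le1-|\mu_v|$. Together with Bessel's inequality, this gives
$$|c_v(a)|\le1-|\mu_v|,\qquad \sum_ac_v(a)^2\le1-|\mu_v|. \tag{5}$$

A *test* is a triple $T=(\omega,\ell,j)$, where $1\le\ell\le d$ and the layer $j$ lies in the right half of its dyadic interval of length $2^\ell$. We denote the left half of that interval by $I$, and write $E_T$ for the uniform average over tests.

For each test and each $a\in\Lambda_{v_j}$ there is a scalar channel, with cross covariance and observation variance
$$f_{T,a}(s)=c_{v_j}(a),\qquad Y_{T,a}(s)=1+\frac{\rho}{|I|}\sum_{i\in I}\big(\mu_{v_i}-c_{v_i}(a|_i)\big). \tag{6}$$
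By (5), $1-\rho\le Y_{T,a}\le1+\rho$. The average regret of gains $g=(g_{T,a})$ is
$$\mathcal R(g,s)=E_T\sum_a\frac{(g_{T,a}Y_{T,a}-f_{T,a})^2}{Y_{T,a}}.$$

Suppose that $\varphi$ is planted, and let $s^0_v(\xi)=\xi_{a_v^0}$. At $s^0$, the channel $(T,a^0_{v_j})$ has $f=1$ and $Y=1-\rho$, and all other channels have $f=0$. As in Section III-A, we therefore consider
$$\hat g_{T,a}=\gamma\,\mathbb 1[a=a^0_{v_j}].$$
We will show that these gains perform well for *every* $s$. This uses an elementary inequality.

**Lemma 2:** Let $|\alpha|+|\mu|\le1$, $Y_0=1+\rho\mu$ and $Y_1=1+\rho(\mu-\alpha)$. Then
$$\Phi(\alpha,\mu):=\frac{1-|\mu|-\alpha^2}{\min(Y_0,Y_1)}+\frac{(\alpha-\gamma Y_1)^2}{Y_1}\le4\gamma .$$

*Proof:* See Appendix B. $\square$

**Lemma 3:** If $\varphi$ is planted, then $\max_s\mathcal R(\hat g,s)\le4\gamma+O(d^{-1/2})$.

*Proof:* Fix $s$. For a given chain write $\alpha_i=c_{v_i}(a^0_{v_i})$ and $\mu_i=\mu_{v_i}$. For a given test let $\alpha,\mu$ be their means over $I$, and let $Y_0,Y_1$ be as in Lemma 2. The channel of the planted label has variance $Y_1$. We first show that the other channels, apart from a small weight, have variance at least $\min(Y_0,Y_1)-d^{-1/2}$.

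Let $\mathcal L_v=\{a:|c_v(a)|\ge d^{-1/2}\}$, which has at most $d$ elements. Given $\omega$, call a label $a$ of $v_j$ *bad* if the event in Lemma 1 holds for some $i<j$. By that lemma and (4), for each $j$,
$$E_\omega\sum_{a\text{ bad}}c_{v_j}(a)^2\le1/d .$$

Let $a\ne a^0_{v_j}$ be a label that is not bad, and let $i_0$ be the first layer with $a|_{i_0}\ne a^0_{v_{i_0}}$. For $i<i_0$ we have $c_{v_i}(a|_i)=\alpha_i$. For $i_0<i<j$, the label $a$ is wrong on a clause of groups $0,\dots,i_0$, and hence $|c_{v_i}(a|_i)|<d^{-1/2}$. Thus, if $i_0\notin I$, either $Y_{T,a}=Y_1$ or $|Y_{T,a}-Y_0|\le d^{-1/2}$.

For fixed $j$, the intervals $I$ belonging to different $\ell$ are disjoint, so $i_0\in I$ for at most one $\ell$. Each admissible pair $(\ell,j)$ has probability $2/(Nd)$. The bad labels and the labels with $i_0\in I$ therefore contribute at most $4/d$ to $E_T\sum_ac_{v_j}(a)^2$.

All variances exceed $1/4$. Using (5), we obtain
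$$\mathcal R(\hat g,s)\le E_T\left[\frac{1-|\mu_j|-\alpha_j^2}{\min(Y_0,Y_1)}+\frac{(\alpha_j-\gamma Y_1)^2}{Y_1}\right]+O(d^{-1/2}). \tag{7}$$

Now fix the chain and the dyadic interval. The bracket in (7) is a concave function of $(\alpha_j,\mu_j)$ with an absolute Lipschitz constant, and its value at $(\alpha,\mu)$ is $\Phi(\alpha,\mu)$. Let $\alpha',\mu'$ be the means over the right half. By Jensen's inequality, (5) and Lemma 2, the average of the bracket over $j$ is at most
$$4\gamma+O(|\alpha-\alpha'|+|\mu-\mu'|).$$
For a fixed chain, the numbers $(\alpha-\alpha')/2$ are, up to sign, the increments of the dyadic martingale of the sequence $(\alpha_i)$, which is bounded by $1$. Their mean squares sum to at most $1$ over the $d$ levels. Hence $E|\alpha-\alpha'|\le2d^{-1/2}$, and the same holds for $\mu$. $\square$

We next show that gains which improve on $g=0$ at $s^0$ reveal that $\varphi$ is satisfiable. For planted $\varphi$, define
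$$\mathcal E(g)^2=E_T\sum_a\big((1-\rho)g_{T,a}-\mathbb 1[a=a^0_{v_j}]\big)^2,$$
and note that $\mathcal E(0)=1$.

**Lemma 4:** There is a polynomial-time procedure which, given $\varphi$ and $g$, always rejects if $\varphi$ is unsatisfiable, and accepts if $\varphi$ is planted and $\mathcal E(g)^2\le1-\zeta$.

*Proof:* Let $\bar g_v(a)$ be the average of $g_{T,a}$ over the tests with $v_j=v$. Let $\mathcal L_v$ contain the $M$ labels with the largest $\bar g_v(a)$, or all labels if there are fewer. If there is no such test, $\mathcal L_v$ is empty.

Call a chain *linked* if there are $i<j$ and $a\in\mathcal L_{v_j}$ with $a|_i\in\mathcal L_{v_i}$. The procedure accepts if at least a fraction $\zeta/8$ of the chains are linked.

Suppose that $\varphi$ is unsatisfiable. Every label is then wrong on the clause of group $0$. Lemma 1, with weight $1/M$ on each listed label, bounds the linked fraction by $N^2M\eta\le\zeta/16$.

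Suppose that $\varphi$ is planted, and put $h_v=(1-\rho)\bar g_v$. If $a^0_v\notin\mathcal L_v$, then $M$ other labels have values at least $x=h_v(a_v^0)$. Therefore
$$\sum_a\big(h_v(a)-\mathbb 1[a=a_v^0]\big)^2\ge(1-x)^2+M\max(x,0)^2\ge\frac M{M+1}\ge1-\frac\zeta2 .$$
By Jensen's inequality, the average of the left side over tests is at most $1-\zeta$. Hence $a^0_{v_j}\in\mathcal L_{v_j}$ for at least a fraction $\zeta/2$ of the tests.

Each layer occurs in a test with probability at most $2/N$. So the number of layers whose list contains the planted label has mean at least $\zeta N/4$ over chains. This number is at least two with probability at least $(\zeta N/4-1)/N\ge\zeta/8$, and every such chain is linked. $\square$

### C. Independent Intervals

In (6), one parameter affects many channels. An eigenvalue in the interval model can only scale a single rank-one term. The following proposition overcomes this difference.

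**Proposition 1:** Fix a rational $0<\nu\le1/25$ and either class in Theorem 2. From $\varphi$ one can construct in polynomial time an instance of that class, a number $\Gamma>0$, and a polynomial-time map $\mathbf G\mapsto g$. If $\varphi$ is planted, then
$$\mathcal D_{\rm opt}\le\Gamma\Big(\max_s\mathcal R(\hat g,s)+O(\nu)\Big), \tag{8}$$
and for every $\mathbf G$,
$$\mathcal E(g)\le(1+O(\nu))\sqrt{(1-\rho)\mathcal D(\mathbf G)/\Gamma}+O(\nu). \tag{9}$$

*Proof:* See Appendix C. $\square$

To finish the proof of the theorem, apply Fact 1 and Proposition 1 to a SAT instance. Run the assumed algorithm, map its output to $g$, and apply Lemma 4. An unsatisfiable instance is always rejected.

If $\varphi$ is planted and the algorithm succeeds, then (1), Lemma 3 and (8) give
$$(1-\rho)\mathcal D(\mathbf G)/\Gamma\le1-\epsilon/\kappa+O(d^{-1/2}+\nu).$$
Since $\epsilon/\kappa>\zeta$, we can fix $d$ large and $\nu$ small so that (9) implies $\mathcal E(g)^2\le1-\zeta$. A satisfiable instance is thus accepted with inverse polynomial probability. Repeating the procedure places SAT in RP. $\square$

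## V. CONCLUSION

We considered linear minimax difference regret estimation with a known model matrix and interval uncertainty in the covariance eigenvalues. The nominal filter is always within the factor $(3+2\sqrt2)/4$ of optimal. When the eigenvectors are aligned with the model matrix, the closed form of [1] removes this loss entirely. Without alignment, no polynomial-time method has a smaller constant guarantee unless NP = RP. This applies to the plug-in rule [1, eq. (71)] and to every convex relaxation that can be solved in polynomial time.

The lower bound is a worst case statement in growing dimension, and it does not exclude gains on particular instances. The ratio regret and uncertainty in $\mathbf H$ are not covered by our results.

## APPENDIX A
## PROOF OF LEMMA 1

The left side is linear in each $p_v$. We may therefore assume that every view $v$ in layer $j$ has a single label $A(v)$ of weight one. By a union bound, it suffices to treat lists with a single label $B(v)$ and to prove the bound $3\eta'$, where $\eta'=\eta/(3M)$.

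We choose the group sizes in increasing order. Given $r=r_0+\dots+r_{i-1}$, set
$$r_i=kt,\qquad t=\lceil(r/\eta')\ln(k/\eta')\rceil,$$
where $k$ is fixed below. Split group $i$ into $k$ blocks of $t$ clauses.

Let $\beta$ be the fraction of the clauses of $v_j$ on which $A(v_j)$ is wrong. The clauses are independent and identically distributed. Hence, conditionally on $v_j$, the allocation of its listed clauses to groups and blocks is uniform. The event in the lemma is contained in the union of three events.

1. We have $\beta\le\eta'/r$, and a clause of groups $0,\dots,i-1$ is wrong. This has probability at most $\eta'$.
2. We have $\beta>\eta'/r$, and some block contains no wrong clause. This has probability at most $k(1-\eta'/r)^t\le\eta'$.
3. We have $A(v_j)|_i=B(v_i)$, and every block contains a wrong clause.

For the third event, fix the whole chain except the clauses and marks of group $i$. Then $A$ is a function of those clauses, and $B$ is a function of the marked variables. The event implies that two players win all $k$ parallel copies of the following game.

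The first player receives $t$ random clauses and returns a satisfying assignment for each. The second receives one random variable from each clause and returns $t$ bits. They win if their answers agree and at least one of the first player's assignments is wrong.

Consider a strategy for one copy that loses with probability $e$. We may assume that the first player's assignments are always satisfying. Fix a coordinate and the questions in all other coordinates. The second player's answer in that coordinate defines a global assignment $X$.

Let $e'$ be the conditional probability of disagreement in this coordinate. The first player's assignment differs from $X$ on the clause with probability at most $qe'$. In particular, $X$ violates at most a fraction $qe'$ of the clauses. By (3), the first player's assignment is wrong with probability at most $(K+1)qe'$.

The mean of $e'$ is at most $e$. Summing over the $t$ coordinates gives $1-e\le t(K+1)qe$, that is,
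$$e\ge\frac1{1+t(K+1)q}.$$

By [15, Theorem 4], a game of value at most $1-e$ with answer sets $\mathcal A,\mathcal B$ has $k$-fold value at most $(1-e^3/6000)^{k/\log(|\mathcal A||\mathcal B|)}$. Here $\log(|\mathcal A||\mathcal B|)\le(q+1)t$. The third event thus has probability at most $\exp(-c'k/t^4)$, where $c'>0$ depends only on $q$ and $K$. Since $t$ grows logarithmically in $k$, this is at most $\eta'$ for large $k$. The choice depends on neither $j$ nor $\varphi$. $\square$

## APPENDIX B
## PROOF OF LEMMA 2

Let $w=1-|\mu|$, so that $|\alpha|\le w$. We have $Y_0\ge w$, and $Y_0,Y_1\in[1-\rho,1/\gamma]$.

Suppose first that $\alpha\ge0$. Then
$$\Phi=w/Y_1-2\gamma\alpha+\gamma^2Y_1$$
is convex in $\alpha$, so it suffices to check the endpoints. At $\alpha=0$ we have $\Phi\le1+\gamma<4\gamma$. At $\alpha=w$ we have $Y_1\le1-\rho+2\rho(1-w)$, and hence
$$\Phi\le\frac w{1-\rho}-2\gamma w+\gamma^2\big(1-\rho+2\rho(1-w)\big).$$
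The right side is affine in $w$. It equals $\gamma$ at $w=0$ and $4\gamma$ at $w=1$.

Next let $\alpha=-x$ with $0<x\le w$. Then $Y_1=Y_0+\rho x\ge w+\rho x$, and
$$\Phi\le\frac{w-x^2}{w}+\frac{x^2}{w+\rho x}+2\gamma x+\gamma\le1+\gamma+2\gamma x-\frac{\rho x^3}{1+\rho x}.$$
The derivative of the last fraction is $\rho x^2(3+2\rho x)/(1+\rho x)^2$. It increases with $x$, and at $x=1$ it is below $1.08<2\gamma$. The bound is therefore largest at $x=1$, where it equals $1+3\gamma-\rho\gamma=4\gamma$. $\square$

## APPENDIX C
## PROOF OF PROPOSITION 1

Number the parameters $p=1,\dots,P$. Repeat every test the same number of times, so that the total number $n_T$ of tests satisfies
$$n_T\ge P^2\max_v|\Lambda_v|/\nu^2 .$$
This changes none of the arguments in Section IV-B. Number the channels $\beta=1,\dots,B$. Then $P\sqrt B\le\nu n_T$.

We can write (6) as
$$f_\beta(s)=\sum_pA_{\beta p}s_p,\qquad Y_\beta(s)=1+\rho\sum_pW_{\beta p}s_p,$$
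where $\sum_pA_{\beta p}=0$, $\sum_p|A_{\beta p}|=1$, $W_{\beta p}\ge0$ and $\sum_pW_{\beta p}=1$. The weights $W_{\beta p}$ are nonnegative because $\mu_v-c_v(a)=E_\xi[(1-\xi_a)s_v(\xi)]$.

### A. An Auxiliary Estimation Problem

Choose rational numbers $\sigma^2$ and $b_{\beta p}>0$, of polynomial length, with
$$|\sigma^2-(1-\rho)|\le\nu,\qquad \frac{\nu}{2P}\le b_{\beta p}^2-\rho W_{\beta p}\le\frac\nu P .$$
Note that $\sigma^2\ge1/4$. Let $R>B$ be a prime of polynomial magnitude, chosen below, and set $\Gamma=Rn_T$.

For each $p$ and each $t\in\mathbb F_R^2$, introduce a source $z_{p,t}$ of variance
$$(1+\nu+s_{p,t})/R,\qquad s_{p,t}\in[-1,1].$$
The sources are uncorrelated, and the parameters $s_{p,t}$ vary independently.

Each channel $\beta$ receives $R$ copies, indexed by $k\in\mathbb F_R$. The copy $(\beta,k)$ is attached to the line $\lambda_{\beta k}=\{t:t_1+\beta t_2=k\}$. Its observation and target are
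$$o_{\beta k}=\sum_p\sum_{t\in\lambda_{\beta k}}b_{\beta p}z_{p,t}+n_{\beta k},\qquad \tau_{\beta k}=\sum_p\sum_{t\in\lambda_{\beta k}}\frac{A_{\beta p}}{b_{\beta p}}z_{p,t}.$$
In vector form, $\boldsymbol\tau=\mathbf M_1\mathbf z$ and $\mathbf o=\mathbf M_2\mathbf z+\mathbf n_2$. The noise $\mathbf n_2$ has covariance $\sigma^2\mathbf I$ and is uncorrelated with $\mathbf z$.

Let $\mathbf F=E\,\boldsymbol\tau\mathbf o^*$ and $\mathbf Y=E\,\mathbf o\mathbf o^*\ge\sigma^2\mathbf I$. The regret of the estimate $\mathbf K\mathbf o$ of $\boldsymbol\tau$ is
$$\mathcal A(\mathbf K,s)=\|(\mathbf K-\mathbf F\mathbf Y^{-1})\mathbf Y^{1/2}\|^2 .$$

Let $s^{\beta k}_p$ be the mean of $s_{p,t}$ on $\lambda_{\beta k}$. The diagonal entries of $\mathbf F$ and $\mathbf Y$ are $f_\beta(s^{\beta k})$ and $Y'_\beta(s^{\beta k})$, where
$$Y'_\beta(s)=\sigma^2+\sum_pb_{\beta p}^2(1+\nu+s_p)=Y_\beta(s)+O(\nu)\in[1/4,2].$$
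Denote the diagonal parts of these matrices by $\mathbf F_d$ and $\mathbf Y_d$.

Two distinct lines meet in at most one point. Hence every off-diagonal entry of $\mathbf F$ and $\mathbf Y$ is $O(\sqrt{P/\nu}/R)$. The matrices have order $BR$, so their off-diagonal parts have norm $O(B\sqrt{P/\nu})$. The identity
$$\mathbf F\mathbf Y^{-1}-\mathbf F_d\mathbf Y_d^{-1}=(\mathbf F-\mathbf F_d)\mathbf Y^{-1}+\mathbf F_d\mathbf Y^{-1}(\mathbf Y_d-\mathbf Y)\mathbf Y_d^{-1}$$
then gives, uniformly in $s$,
$$\|\mathbf F\mathbf Y^{-1}-\mathbf F_d\mathbf Y_d^{-1}\|\le Q,\qquad \|\mathbf F\|\le\sqrt{BR}+Q. \tag{10}$$
Here $Q\ge1$ is polynomially bounded and *does not depend on $R$*. We take $R$ so large that $Q(\sqrt{BR}+Q)\le\nu\Gamma$ and $Q\le\nu\sqrt\Gamma$.

### B. Comparison With the Scalar Channels

Assume that $\varphi$ is planted. Let $\hat{\mathbf K}$ be diagonal, with entry $\hat g_\beta$ at $(\beta,k)$. In the expansion
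$$\mathcal A(\hat{\mathbf K},s)=\mathrm{Tr}(\hat{\mathbf K}\mathbf Y\hat{\mathbf K}^*)-2\,\mathrm{Tr}(\hat{\mathbf K}\mathbf F^*)+\mathrm{Tr}(\mathbf F\mathbf Y^{-1}\mathbf F^*),$$
the first two terms involve only $\mathbf Y_d$ and $\mathbf F_d$. By (10), the third is at most $\mathrm{Tr}(\mathbf F_d\mathbf Y_d^{-1}\mathbf F_d^*)+\nu\Gamma$. Thus
$$\frac{\mathcal A(\hat{\mathbf K},s)}\Gamma\le\frac1{n_T}\sum_\beta E_k\frac{\big(\hat g_\beta Y'_\beta(s^{\beta k})-f_\beta(s^{\beta k})\big)^2}{Y'_\beta(s^{\beta k})}+\nu. \tag{11}$$

Let $\bar s_p$ be the mean of $s_{p,t}$ over the whole plane. For uniform $t$, the variables $t_1+\beta t_2$ are pairwise independent. Bessel's inequality therefore gives
$$\sum_\beta E_k\big(s_p^{\beta k}-\bar s_p\big)^2\le1\qquad\text{for every }p .$$
Each summand in (11) is Lipschitz in $f$ and $Y'$ with an absolute constant. Replacing every $s^{\beta k}$ by $\bar s$ thus changes (11) by $O(P\sqrt B/n_T)=O(\nu)$.

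Replacing $Y'_\beta(\bar s)$ by $Y_\beta(\bar s)$ then changes a summand by $O(\nu)(\hat g_\beta^2+f_\beta(\bar s)^2)$. By (5), these errors total $O(\nu)$ per test. We conclude that
$$\mathcal A(\hat{\mathbf K},s)\le\Gamma\big(\mathcal R(\hat g,\bar s)+O(\nu)\big). \tag{12}$$

For the other direction, let $\mathbf K$ be arbitrary, and let $g_\beta$ be the mean over $k$ of its diagonal entries at $(\beta,k)$. Take $s_{p,t}=s^0_p$ for all $t$. Then $\mathbf F_d\mathbf Y_d^{-1}$ has entries $1/(1-\rho)+O(\nu)$ on the planted channels and zero elsewhere.

We have $\mathcal A(\mathbf K,s^0)\ge\sigma^2\|\mathbf K-\mathbf F\mathbf Y^{-1}\|^2$. Apply (10), discard the off-diagonal entries of $\mathbf K$, and use Jensen's inequality over $k$. The result is
$$\frac{\mathcal E(g)}{1-\rho}\le\sqrt{\frac{\mathcal A(\mathbf K,s^0)}{\sigma^2\Gamma}}+O(\nu). \tag{13}$$

### C. Embedding in the Linear Model

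Let $\mathbf n_0,\mathbf n_1,\mathbf n_3$ have covariance $\sigma^2\mathbf I$, and be uncorrelated with one another and with $\mathbf z,\mathbf n_2$. For a small rational $h>0$, put
$$\mathbf y_1'=h^{-1}\mathbf n_0+\boldsymbol\tau+\mathbf n_1,\qquad \mathbf y_2'=\mathbf o,\qquad \mathbf y_3'=\mathbf z+h^{-1}\mathbf n_3 .$$

For class 1, take
$$\mathbf x=\begin{bmatrix}h^{-1}\mathbf n_0\\ h\mathbf n_3\end{bmatrix},\quad \mathbf w=\begin{bmatrix}\mathbf n_1\\ \mathbf n_2\\ \mathbf z\end{bmatrix},\quad \mathbf H=\begin{bmatrix}\mathbf I&-h^{-2}\mathbf M_1\\ \mathbf 0&-h^{-2}\mathbf M_2\\ \mathbf 0&h^{-2}\mathbf I\end{bmatrix},$$
so that $\mathbf y=(\mathbf y_1'-\mathbf M_1\mathbf y_3',\ \mathbf y_2'-\mathbf M_2\mathbf y_3',\ \mathbf y_3')$.

For class 2, take
$$\mathbf x=\begin{bmatrix}h^{-1}\mathbf n_0\\ h\mathbf z\end{bmatrix},\quad \mathbf w=\begin{bmatrix}\mathbf n_1\\ \mathbf n_2\\ \mathbf n_3\end{bmatrix},\quad \mathbf H=\begin{bmatrix}\mathbf I&h^{-1}\mathbf M_1\\ \mathbf 0&h^{-1}\mathbf M_2\\ \mathbf 0&\mathbf I\end{bmatrix},$$
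so that $\mathbf y=(\mathbf y_1',\mathbf y_2',h\mathbf y_3')$.

In both cases $\mathbf H$ has full column rank, the covariances are diagonal, and $\mathbf y$ is a known invertible linear function of $\mathbf y'$. We write $\mathbf x_1,\mathbf x_2$ for the two blocks of $\mathbf x$. Since the instance is real, taking the real part of $\mathbf G$ cannot increase any MSE, so we assume that $\mathbf G$ is real.

Define
$$J(\mathbf K,s)=E\|\boldsymbol\tau+\mathbf n_1-\mathbf K\mathbf o\|^2=\mathcal A(\mathbf K,s)+J_{\min}(s).$$
Given $\mathbf K$, let $\mathbf G(\mathbf K)$ be the estimator $\hat{\mathbf x}_1=\mathbf y_1'-\mathbf K\mathbf y_2'$, $\hat{\mathbf x}_2=\mathbf 0$. Its MSE is $J(\mathbf K,s)+E\|\mathbf x_2\|^2$.

Conversely, any $\mathbf G$ estimates $\mathbf x_1$ by $\mathbf G_1\mathbf y_1'-\mathbf K\mathbf y_2'+\mathbf G_3\mathbf y_3'$ for unique matrices $\mathbf G_1,\mathbf K,\mathbf G_3$. This defines $\mathbf K(\mathbf G)$, and hence the map $\mathbf G\mapsto g$. The error in $\mathbf x_1$ is the sum of the uncorrelated vectors
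$$\mathbf e'=(\boldsymbol\tau+\mathbf n_1-\mathbf K\mathbf o)+(\mathbf G_1-\mathbf I)(\boldsymbol\tau+\mathbf n_1)+\mathbf G_3\mathbf z,$$
$$\mathbf e''=h^{-1}\big((\mathbf G_1-\mathbf I)\mathbf n_0+\mathbf G_3\mathbf n_3\big).$$
With $S^2=\|\mathbf G_1-\mathbf I\|^2+\|\mathbf G_3\|^2$, we have $E\|\mathbf e''\|^2=\sigma^2S^2/h^2$.

Let $Q_1^2$ be a polynomial bound, uniform in $s$, on the trace of the covariance of $(\boldsymbol\tau+\mathbf n_1,\mathbf z)$. The triangle inequality gives $J(\mathbf K,s)^{1/2}\le(E\|\mathbf e'\|^2)^{1/2}+Q_1S$. By the Cauchy–Schwarz inequality,
$$J(\mathbf K(\mathbf G),s)\le(1+4h^2Q_1^2)\,E\|\mathbf G\mathbf y-\mathbf x\|^2 .$$

These two comparisons show that the minimum MSE differs from $J_{\min}(s)$ by at most $4h^2Q_1^2J_{\min}(s)+E\|\mathbf x_2\|^2$. Both $J_{\min}(s)$ and $h^{-2}E\|\mathbf x_2\|^2$ are polynomially bounded. An inverse polynomial choice of $h$ therefore ensures that, for every $s$ and the corresponding pair $\mathbf C$,
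$$\mathcal D(\mathbf C,\mathbf G(\mathbf K))\le\mathcal A(\mathbf K,s)+1,\qquad \mathcal A(\mathbf K(\mathbf G),s)\le(1+\nu)\mathcal D(\mathbf C,\mathbf G)+1 .$$
Since $\Gamma\ge\nu^{-2}$, the first inequality and (12) give (8). The second inequality and (13) give (9). $\square$
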